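# Full Replica Symmetry Breaking in an Inhomogeneous Ising Model on the Square Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a nearest-neighbour Ising model on $\mathbb Z^2$ with bounded, non-random, non-periodic couplings and fields, and add an i.i.d. random field at every site. The temperature is low but positive. The random field may have any non-degenerate law whose range is small compared with the temperature. We prove that the overlaps, in a sequence of growing squares with free boundaries, converge to those of a Ruelle cascade with a continuous and strictly increasing Parisi function. A variant gives any finite number of steps of replica symmetry breaking. The proof uses products of random matrices with stable entries. The lattice carries out these products in an encoded form which the random field cannot disturb.

## I. Introduction

Disordered chains and strips are described by products of random transfer matrices. Weigt [1], extending joint work with Monasson [2], decomposed the replicated transfer matrix into representations of the permutation group. The non-symmetric blocks govern the moments of the connected correlation function, and replica symmetry is broken when these moments cease to decay. This cannot happen for matrices of fixed size with bounded interactions. The question left open in [1] is whether it can happen in two dimensions, where the matrices grow with the system.

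In mean-field models the broken phase is well understood [3,4]. Whether Parisi's picture can occur with short-range interactions has long been disputed [5], and the plane looks particularly unfavourable. There a random field removes the influence of the boundary on the mean magnetization [6], even without translation invariance [7]. With ferromagnetic couplings, a Gaussian field of fixed strength gives replica symmetry in every dimension [8].

Several positive results are known. Chatterjee [9] obtained a non-trivial overlap distribution in the random field Ising model when the field tends to zero with the volume. That system has two pure states and violates the Ghirlanda–Guerra identities. Overlap fluctuations have been proved for long-range spin glasses [10], and spin-glass order for models on expander graphs [11]. A short-range model of vector spins is treated with replicas in [12]. The work closest to our method is that of Balasubramanian, Davydova, Lin and Thorngren [13]. They constructed a two-dimensional model without disorder which stores information stably against thermal noise and perturbations of the Hamiltonian.

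Here we show that Parisi's complete overlap structure occurs in the plane, with Ising spins, bounded nearest-neighbour couplings, positive temperature, and a weak bounded random field of fixed strength on every spin. The couplings are designed for the purpose and are not translation invariant.

The construction has two parts. The first is a hierarchy of growing random matrices with stable entries. We show that it hands the ultrametric distance of two replicas from one scale to the next, with summable errors. The solvability of such matrices, for a single stable index, is known from Brunet and Derrida [14] and from Comets, Moreno and Ramírez [15].

The second part places this hierarchy in the plane. A thin ferromagnetic ribbon cannot carry a matrix index over a long distance, because the random field breaks it. We therefore split every index into shares, no few of which reveal anything about it, and repeat this on all scales. The idea comes from secret sharing [16] and fault-tolerant computation [17]. We control the iteration by a tensor renormalization in the spirit of [18].

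The paper is organized as follows. Sec. II states the result, and Sec. III collects what we need about cascades. The encoding is described in Sec. IV and the random matrices in Sec. V. In Sec. VI we compute the overlaps and the two-point correlations. The last section gives a summary and an outlook. The longer proofs are in three appendices.

## II. The model and its overlaps

For a square $\Lambda\subset\mathbb Z^2$ and spins $\sigma_u=\pm1$, let
$$
H_\Lambda(\sigma)=-\sum_{\langle uv\rangle\subset\Lambda}J_{uv}\sigma_u\sigma_v-\sum_{u\in\Lambda}(b_u+h_u)\sigma_u . \tag{1}
$$
Only the $h_u$ are random. We write $\mathbb E$ for their average and $\langle\cdot\rangle$ for the Gibbs average at inverse temperature $\beta$. Replicas $\sigma^1,\sigma^2,\dots$ are independent Gibbs samples for the same $h$. Their overlaps are
$$R_{ab}=|\Lambda|^{-1}\sum_{u\in\Lambda}\sigma^a_u\sigma^b_u .$$

Let $t_{ab}$ be the time at which $a$ and $b$ merge in the Bolthausen–Sznitman coalescent, and put $\tau_{ab}=e^{-t_{ab}}$. Each $\tau_{ab}$ is uniform on $(0,1)$. For a non-decreasing function $q$, the array $q(\tau_{ab})$ is the overlap array of Parisi's solution with order parameter $q$ [19,20].

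**Theorem.** *There are absolute constants $\beta_0,\varepsilon_0,J_0>0$, integers $J_{uv},b_u$ of modulus at most $J_0$, and nested squares $\Lambda_k\uparrow\mathbb Z^2$ with the following property. Let $\beta_0\le\beta<\infty$. Let the $h_u$ be i.i.d., not almost surely constant, with $\beta|h_u|\le\varepsilon_0$. Then there is a non-random, continuous, strictly increasing function $q:[0,1]\to[0,1]$ such that, for every $n$,*
$$
(R_{ab})_{a<b\le n}\ \longrightarrow\ \big(q(\tau_{ab})\big)_{a<b\le n} \tag{2}
$$
*in distribution under $\mathbb E\langle\cdot\rangle$ along $\Lambda_k$.*

*For any $0<m_1<\dots<m_r<1$, another choice of $J$, $b$ and $\Lambda_k$ gives the same statement with a step function $q$ that has positive jumps exactly at $m_1,\dots,m_r$.*

The limit is ultrametric and satisfies the Ghirlanda–Guerra identities, as every such array does [4]. In the first case the averaged overlap distribution has no atoms, and its support is an interval. The couplings depend neither on $\beta$ nor on the law of the field.

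## III. Some remarks on Ruelle cascades

For $0<m<1$ let $\Pi_m$ be the Poisson process with intensity $mw^{-m-1}dw$ on $(0,\infty)$. Its $l$-th largest point is $\Gamma_l^{-1/m}$, where the $\Gamma_l$ are the arrival times of a rate-one Poisson process. The sum $\xi_m$ of its points is stable, with tail of order $t^{-m}$. For independent copies $\xi_m(x)$ and a probability vector $\nu$, the marking theorem gives
$$
\big(\nu(x)^{1/m}\xi_m(x)\big)_x\ \overset{d}{=}\ \Big(\sum_l\Gamma_l^{-1/m}\,\mathbf 1\{x_l=x\}\Big)_x . \tag{3}
$$
Here the marks $x_l$ are i.i.d. with law $\nu$ and independent of the points. The corresponding identity holds for the point processes themselves.

A *grid* is a set $\mathcal G=\{m_1<\dots<m_r\}\subset(0,1)$. We put $m_0=0$, $m_{r+1}=1$ and $\operatorname{gap}\mathcal G=\min_j(m_{j+1}-m_j)$.

Let $Y$ be a set with $S$ elements. A *path* is a sequence $(y^1,l^1,\dots,y^r,l^r)$ with $y^j\in Y$ and *ranks* $l^j\ge1$. In a *cascade*, each node $(y^1,l^1,\dots,l^{j-1},y^j)$ carries a copy of $\Pi_{m_j}$. The weight of a path is the product over $j$ of the $l^j$-th largest point at its $j$-th node. The copies are independent, except that nodes with the same $y^{\le j}=(y^1,\dots,y^j)$ may share a copy according to a fixed pattern.

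A cascade without sharing is called *free*. Up to a constant factor it is Ruelle's cascade [19]. Sample paths from it in proportion to their weights. Then the numbers of initial pairs $(y^j,l^j)$ that they have in common are jointly distributed as
$$
\#\{m\in\mathcal G:\ m\le\tau_{ab}\}, \tag{4}
$$
see [20]. In particular, two paths have exactly $j$ initial pairs in common with probability $m_{j+1}-m_j$.

Given a grid, every positive function of $r$ variables with finite ranges has a unique factorization
$$
z(x)=z_0\prod_{j=1}^r\nu(x^j\mid x^{<j})^{1/m_j} \tag{5}
$$
with probability kernels $\nu$. One finds it by normalizing first in $x^r$, then in $x^{r-1}$, and so on. A *$j$-branched pair* $(x,x')$ is drawn from these kernels by making the first $j$ steps together and the remaining steps independently.

The following lemma will synchronize neighbouring scales.

**Lemma 1.** *For each grid there are $C_{\mathcal G},c_{\mathcal G}>0$ such that the following holds for all $S\ge2$. Consider either of two experiments.*

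*(a) Sample one path from a cascade with grid $\mathcal G$, and put $\delta=0$.*

*(b) Take independent cascades with grids $\mathcal G-\delta$ and $\mathcal G$, where $0\le\delta\le\frac14\operatorname{gap}\mathcal G$. Sample one path from each, both with the same $y$, in proportion to the product of their weights.*

*Then the averaged probability that some rank differs from $1$ is at most $C_{\mathcal G}\big((\ln S)^{-c_{\mathcal G}}+\delta^{c_{\mathcal G}}\big)$.*

The proof is given in App. A.

## IV. The protected cells

Let $\mathbb F$ be the field with 89 elements. A *rule* selects some of the four sides of a square, called *legs*, and gives each a variable in $\mathbb F$. It imposes on these variables a system of equations of degree at most two. There are finitely many rules. They include constants, sums, products, copying, the crossing of two wires, and the empty rule without legs.

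The *ideal tensor* $T^0$ of a rule is the indicator function of its solutions. A *network* is an array of rules with matching legs. Its ideal tensor counts the solutions with given outer variables. Any arithmetic circuit can be drawn as a network whose side is polynomial in the size of the circuit.

**Cells of depth 0.** We first realize each rule by Ising spins, in the standard way [21]. Write every leg variable with seven bits, and take a Boolean circuit which checks that these bits describe a solution. Draw it with its inputs on the appropriate sides. A crossing can be replaced by a planar circuit of AND and NOT gates.

In $0/1$ variables, use the following energies:

- $xy-2xz-2yz+3z$ for $z=x\wedge y$;
- $(x+z-1)^2$ for a negation;
- $(x-z)^2$ for a wire;
- $1-z$ for the output.

Each is non-negative and vanishes exactly when its condition holds. After splitting vertices and subdividing edges by wires, the interaction graph fits into a square of $\mathbb Z^2$ of fixed size. Unused sites are pinned by a field. Multiplication by 4 gives integer coefficients in (1).

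This is a *cell of depth 0*. Its ground states correspond bijectively to the solutions of the rule. The seven spins of a common leg lie in the left or lower cell. The other cell reads them through wires, which belong to that other cell.

**Gadgets.** A *sharing* of $a\in\mathbb F$ is a vector $(f(1),\dots,f(85))$, where $f$ is a polynomial with $\deg f\le28$ and $f(0)=a$. Let $\mathcal C$ be the space of all sharings. Let $\mathcal Z$ be the corresponding space for $\deg f\le56$ and $f(0)=0$.

The *gadget* of a rule has 85 wires for each leg. The $i$-th wires belong to *party* $i$. For each equation $F=0$ of the rule, every party evaluates $F$ on its own wires. The gadget checks that each leg carries a vector in $\mathcal C$, and that each vector of values of $F$ lies in $\mathcal Z$.

A condition $v\in\mathcal V$, with $\mathcal V=\mathcal C$ or $\mathcal Z$, is checked as follows. A *hub* is a network with 85 outer wires whose ideal tensor is the indicator of $\mathcal V$. Take 15 rows of 15 hubs, and give the $i$-th wire of every hub to party $i$. This party requires its wires to agree within each row, and requires the 15 row values to add up to $v_i$.

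The ideal tensor of the gadget is then a constant times the indicator that its legs carry sharings of a solution. We draw all gadgets as networks of one odd side $L_0$, with the outer wires in standard positions. Each hub occupies a region which no other wire enters. Thus every non-empty square belongs to one hub, belongs to one party, or is a crossing of wires of at most two parties.

**Cells of higher depth.** Put $L=31L_0$. Place the gadget of a rule in the centre of an $L\times L$ array. Join each of its legs to the boundary by an *arm* of 15 gadgets of the identity rule. Filling this array with cells of depth $j$ gives the *cell of depth $j+1$* for the rule.

An *adapter of depth $j+1$* is another $L\times L$ array of cells of depth $j$. It has a single wire in the middle of its left side. This is followed by a network whose ideal tensor is the indicator that its 85 outputs form a sharing of the input, and then by an arm to the right side. We take $L_0$ large enough for this network to fit.

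Where two cells or adapters meet along a leg of depth $j$, the $7\cdot85^j$ spins of this leg form a *link*. The partition function of a cell or adapter is a non-negative tensor, indexed by the spin configurations of its links. A leg that ends at a free boundary is summed over, both in this tensor and in the ideal one. We write $\|\cdot\|$ for the Euclidean norm of a tensor. It is submultiplicative when two tensors are contracted along any number of links.

**Proposition 2.** *Let $\eta_0>0$ be a sufficiently small absolute constant and put $\eta_j=\eta_0^{2^j}$. There are $\beta_0,\varepsilon_0>0$ such that the following holds whenever $\beta\ge\beta_0$ and $\beta|h_u|\le\varepsilon_0$ for all $u$.*

*Each link $e$ has a positive function $g_e$ and non-negative orthonormal functions $\phi_{e,a}$, $a\in\mathbb F$, of its spins. They depend, in a translation covariant way, only on the fields in the two adjacent cells or adapters. Multiply the tensor to the left of or below $e$ by $g_e$, and the other tensor by $1/g_e$. Then, up to a positive constant factor, the tensor of each cell of depth $j$ is within $\eta_j$ of*
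$$
\sum_{(a_e)}T^0\big((a_e)\big)\bigotimes_e\phi_{e,a_e}. \tag{6}
$$
*The tensor of an adapter of depth $j$ is, in the same sense, within $O(\eta_{j-1})$ of (6) for the identity rule.*

The factors $g_e$ cancel in the Gibbs measure. So a deep cell obeys its rule, and weights all solutions equally, up to a doubly exponentially small error. The proof is in App. B.

## V. The random transfer matrices

From the cells we build *probes* and *blocks*. Each of these ends on its right in a *port*. This is a list of links, each lying between an adapter and an identity cell of the same depth, called its *buffer*. The part without the buffers is the *core*. Unused space is filled with empty cells.

Let $Z$ be the partition function of the core as a function of the port spins, multiplied by $\prod_e g_e$. A *seed* $y$ assigns an element of $\mathbb F$ to each link of the port. We put
$$
z(y)=\Big(Z,\ \bigotimes_e\phi_{e,y_e}\Big). \tag{7}
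$$
Let $\mu^y$ be the probability measure on the core given by the Boltzmann factor times $\prod_e g_e\phi_{e,y_e}$. By Proposition 2, the data $(z,\mu)$ are independent for disjoint probes or blocks, and identically distributed for translates.

**Probes.** A probe of depth $k$ begins with its *tip*, a cell of depth 0 with one leg and no equation. Then follow, for $j=1,\dots,k$, an adapter and an identity cell of depth $j$. The probe fits into the space of three cells of depth $k$.

Since $\sum_j\eta_j=O(\eta_0)$, Proposition 2 gives, after a normalization,
$$
Z=\sum_y\phi_y+O(\eta_0),\qquad \mu^y(\text{the tip shows }y)=1-O(\eta_0). \tag{8}
$$
We denote by $\sigma_*$ the spin of the tip that carries the last binary digit, with $\sigma_*=1$ for odd values.

**Grids.** Put $s_k=\lceil e^{\sqrt k}\rceil$. A grid is *admissible at level $k$* if
$$
\operatorname{gap}\mathcal G\ge\frac1k,\qquad C_{\mathcal G}\,s_k^{-c_{\mathcal G}}\le k^{-3},\qquad \mathbb P\big(|\ln\xi_m|>s_k^2\big)\le e^{-k^2s_k}\quad(m\in\mathcal G).
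$$
Every grid is admissible at all large levels. We choose admissible grids $\mathcal G_k$ and shifts $\delta_k$ for $k\ge k_0$, where $k_0$ is large.

For the second part of the theorem, $\mathcal G_k=\{m_1,\dots,m_r\}$ and $\delta_k=0$ throughout.

For the first part we start with $\{1/2\}$ and change the grid only at levels $k_1<k_2<\cdots$. At all other levels $\delta_k=0$. If $\mathcal G$ is the grid before the $i$-th change, choose $\delta>0$ with
$$
\delta\le\tfrac14\operatorname{gap}\mathcal G,\qquad C_{\mathcal G}\,\delta^{c_{\mathcal G}}\le2^{-i}\operatorname{gap}\mathcal G, \tag{9}
$$
and at most one third of the previous non-zero shift. The new grid consists of $\mathcal G$, $\mathcal G-\delta$ and the multiples of $2^{-i}$ in $(0,1)$. Choose $k_i>k_{i-1}+1$ so large that it is admissible from $k_i$ on, and put $\delta_{k_i}=\delta$.

**Blocks.** A block of level $k_0$ is an empty cell of depth $k_0+1$, with an empty port. For $k>k_0$, write $\mathcal G_k=\{m_1,\dots,m_r\}$ and $M=(L+1)^2$, which is even.

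A block of level $k$ has as *children* $M$ blocks of level $k-1$ and $r$ probes of depth $k$. Its own port has $rs_k$ links of depth $k+1$. Its seed is written $y=(y^1,\dots,y^r)$, where the component $y^j\in\mathbb F^{s_k}$ has the *label* $m_j$.

We sort the seeds of the children into components $x=(x^1,\dots,x^r)$ with the same labels:

- The seed of the $j$-th probe goes into $x^j$.
- For half of the sub-blocks, a component with label $m$ keeps that label.
- For the other half, it receives the label $m-\delta_k$.

Let $\zeta(x)$ be the product of the weights (7) of the children, and let $\mu^x$ be the product of their measures.

A network of cells of depth $k$ connects the children to the port. It imitates the random transfer matrix
$$
W(y,x)=\prod_{j=1}^r\xi_{m_j}(y^{\le j},x^{\le j}), \tag{10}
$$
in which all the stable variables are independent of each other and of the fields. This matrix has far too many entries to be stored in the block. The network therefore computes them from a short key, and the key is selected by the random field through further probes.

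**Lemma 3.** *The networks can be chosen so that $z>0$ and the following statements hold for a block of level $k$.*

*(i) The cores of its $M$ sub-blocks cover all but a fraction $O(k^{-2})$ of its sites.*

*(ii) Its Gibbs measure with free boundary, restricted to the core, is within $O(k^{-3})$ of $\sum_yz(y)\mu^y/\sum_yz(y)$ in total variation.*

*(iii) Fix $n$ and positive numbers $\lambda(y)$. Draw $n$ independent pairs $(y,\sigma)$ in proportion to $\lambda(y)z(y)\mu^y(\sigma)$. Restrict the $\sigma$'s to the cores of the children and average over the fields. The resulting law is within $O(k^{-3})$, uniformly in $\lambda$, of the averaged law obtained from the weights*
$$
\lambda(y)\sum_xW(y,x)\,\zeta(x)\,\mu^x(\sigma). \tag{11}
$$

The networks are constructed, and the lemma is proved, in App. C. In Lemma 3 and Sec. VI, the constants in $O(\cdot)$ may depend on $n$, $\beta$, the law of the field and the construction. They do not depend on $k$.

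Finally, let $\Lambda_k$ be a block of level $k$ which has $\Lambda_{k-1}$ as one of its interior sub-blocks. This defines $J$ and $b$ on all of $\mathbb Z^2$.

## VI. Overlaps and two-point correlations

For a block of level $k$ and a real number $\tau$, put $j=\#\{m\in\mathcal G_k:m\le\tau\}$. Let $\delta\in\{0,\delta_{k+1}\}$, and factorize $z$ as in (5) with the grid $\mathcal G_k-\delta$. Draw a $j$-branched pair $(y,y')$, draw $(\sigma,\sigma')$ from $\mu^y\otimes\mu^{y'}$, and average over the fields. Call the resulting law $\mathsf P^\tau_{k,\delta}$.

Define $\mathsf Q_k^\tau$ in the same way from $\zeta$, $\mu^x$ and the grid $\mathcal G_k$. The kernels of a product are the products of the kernels, and the children are independent. Hence
$$
\mathsf Q_k^\tau=\big(\mathsf P^{\tau}_{k-1,0}\big)^{\otimes M/2}\otimes\big(\mathsf P^{\tau+\delta_k}_{k-1,\delta_k}\big)^{\otimes M/2}\otimes(\text{laws of the probes}). \tag{12}
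$$

**One step down the hierarchy.** Put $\epsilon_k=k^{-2}$, with $2^{-i}$ added if $k+1=k_i$. Then $\sum_k\epsilon_k<\infty$. We claim that, on the cores of the children and uniformly in $\tau$,
$$
\big\|\mathsf P^\tau_{k,\delta}-\mathsf Q^\tau_k\big\|_{\rm TV}=O(\epsilon_k). \tag{13}
$$

First we rewrite (11). Insert the factorization (5) of $\zeta$ and apply (3) for each $(y^{\le j},x^{<j})$. This attaches to $(y^{\le j},x^{<j})$ a copy of $\Pi_{m_j}$, with i.i.d. marks $x^j$ of law $\nu(\cdot\mid x^{<j})$. Up to a constant, $W(y,x)\zeta(x)$ is the total weight of the paths over $y$ whose successive marks are $x$. Given the fields and all the marks, this is a cascade in the sense of Sec. III.

Now keep only the paths whose ranks are all $1$. There is one such path for each $y$. The joint law of their weights does not depend on the marks or the fields. If $y$ and $y'$ have exactly $j$ initial components in common, the marks of the two paths form a $j$-branched pair. So in this *reduced model*, given the sampled seeds, any two replicas have the law $\mathsf Q_k^\tau$ for the corresponding $j$.

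To prove (13), take an independent free cascade with grid $\mathcal G_k-\delta$. Multiply the weight of each of its paths by $z(y)$, sample two paths, and then sample spins from the measures $\mu^y$. By (3) and (5), the reweighted object is again Ruelle's cascade. Its marks $y^j$ are independent of its weights and follow the kernels of $z$. By (4), the paths have exactly $j$ initial pairs in common with probability at least $\frac34\operatorname{gap}\mathcal G_k$. Given this event, the spins have the law $\mathsf P^\tau_{k,\delta}$.

The same experiment is an instance of Lemma 3(iii), with $\lambda(y)$ the total weight of the free cascade over $y$. After passing to (11), it becomes experiment (b) of Lemma 1. We may therefore set all ranks in both cascades equal to $1$, at a total cost
$$O\big(k^{-3}+C_{\mathcal G_k}\delta^{c_{\mathcal G_k}}\big).$$
Now $j$ is the number of initial components common to the two seeds, and the conditional law of the spins is $\mathsf Q_k^\tau$. Dividing the error by the probability of $j$, and using admissibility and (9), gives (13).

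**The Parisi function.** Let $f_k(\tau)$ and $v_k(\tau)$ be the mean and variance, under $\mathsf Q_k^\tau$, of the overlap on the cores of the $M$ sub-blocks. By (12), (13) and Lemma 3(i),
$$
\begin{aligned}
f_k(\tau)&=\tfrac12\big(f_{k-1}(\tau)+f_{k-1}(\tau+\delta_k)\big)+O(\epsilon_{k-1}),\\
\sup v_k&\le M^{-1}\sup v_{k-1}+O(\epsilon_{k-1}).
\end{aligned} \tag{14}
$$
Thus $v_k\to0$ uniformly. If all shifts vanish, $f_k$ converges uniformly to a function $q$ which is constant between grid points.

Otherwise, let $B_i$ be independent fair bits. Iterating (14) gives
$$
f_k(\tau)=\mathbb E_B\,f_l\Big(\tau+\sum_{l<i\le k}\delta_iB_i\Big)+O\Big(\sum_{i\ge l}\epsilon_i\Big).
$$
Infinitely many shifts are non-zero, and each of these exceeds the sum of all later ones. So $\sum_{i>l}\delta_iB_i$ has no atoms. Since $f_l$ is a step function with finitely many steps, the main term converges uniformly to a continuous function as $k\to\infty$. Letting $l\to\infty$ shows that $f_k$ converges uniformly to a continuous function $q$.

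For each site $u$, the quantity $\mathsf Q_k^\tau(\sigma_u\sigma_u')$ is the second moment of the conditional expectation of $\mu^x(\sigma_u)$, given $x^{\le j}$ and the fields. It therefore lies in $[0,1]$ and is non-decreasing in $\tau$. For the spin $\sigma_*$ of the probe with label $m$, (8) shows that it jumps by at least $1/2$ at $\tau=m$.

Let $0\le\tau<\tau'\le1$. In the case of a fixed grid, assume that $(\tau,\tau']$ contains a grid point. For all large $l$ there is then an $m\in\mathcal G_l$ with
$$\tau+\sum_{i>l}\delta_i<m\le\tau'.$$
Let $u$ be the site of $\sigma_*$ in the probe with label $m$ of any block of level $l$. Descending from level $k$ to level $l$ by (12) and (13), we obtain
$$
\mathsf Q_k^{\tau'}(\sigma_u\sigma'_u)-\mathsf Q_k^{\tau}(\sigma_u\sigma'_u)\ \ge\ \tfrac12-O\Big(\sum_{i\ge l}\epsilon_i\Big)\ \ge\ \tfrac14
$$
once $l$ is large. Fix such an $l$. By Lemma 3(i), the density of these sites stays bounded away from zero as $k\to\infty$. All other sites contribute non-negatively. Hence $q(\tau')>q(\tau)$.

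**The Gibbs measure.** Apply Lemma 3(ii), then Lemma 3(iii) with $\lambda=1$, and then Lemma 1(a). Up to an error $o(1)$, this replaces $n$ replicas in $\Lambda_k$ by $n$ replicas of the reduced model.

A free cascade has the same reduced weights. By Lemma 1(a) again, the numbers of common initial components of the seeds have the law (4), up to $o(1)$. Given these numbers, the overlap of replicas $a$ and $b$ has mean $f_k(\tau_{ab})+o(1)$ and variance $o(1)$. Since $f_k\to q$ uniformly, this proves (2) and the theorem. ∎

**Two-point correlations.** Let $\Delta=\int_0^1q^2-(\int_0^1q)^2$, which is positive. The Ghirlanda–Guerra identities for the limit give
$$
\mathbb E\langle R_{12}R_{13}\rangle\to\Big(\int q\Big)^2+\frac\Delta2,\qquad \mathbb E\langle R_{12}R_{34}\rangle\to\Big(\int q\Big)^2+\frac\Delta3 .
$$
So the sample-to-sample variance of $\langle R_{12}\rangle$ tends to $\Delta/3$, and the overlap is not self-averaging. Moreover,
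$$
\frac1{|\Lambda_k|^2}\sum_{u,v}\mathbb E\big(\langle\sigma_u\sigma_v\rangle-\langle\sigma_u\rangle\langle\sigma_v\rangle\big)^2
=\mathbb E\langle R_{12}^2-2R_{12}R_{13}+R_{12}R_{34}\rangle\longrightarrow\frac\Delta3 .
$$
This is the correlation function which [1] assigns to the representation $[-2,2]$. By Jensen's inequality, those assigned to $[-\lambda,\lambda]$ have long-range order for every even $\lambda\ge2$.

## VII. Summary and outlook

We have shown that two dimensions, bounded nearest-neighbour couplings and a random field on every spin are compatible with full replica symmetry breaking. No argument that uses only these properties can exclude Parisi's picture.

The couplings are not translation invariant, the random fields are bounded and weak, and convergence is proved along one sequence of squares. The theorem makes no statement about the Edwards–Anderson model. Since our system is not periodic, it meets the criterion of [1] through its correlation functions, and we have not considered the eigenvalues of a single strip. The main remaining question is whether translation invariance restores replica symmetry in the plane.

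## Appendix A: Proof of Lemma 1

Constants here depend only on $\mathcal G$. Put $m_j'=m_j-\delta$ and $\ell=\min(\ln S,1/\delta)$. We may assume that $\ell$ is large. Let $\theta_j=m_j+\frac12\operatorname{gap}\mathcal G$ for $0\le j\le r$, so that
$$\theta_{j-1}<m'_j\le m_j<\theta_j<1.$$
Write $\|X\|_\theta=(\mathbb EX^\theta)^{1/\theta}$. In case (a) put $D_j=S$. In case (b) put
$$
D_j=S\int_1^St^{-m_j/m_j'}\,dt\ \ge\ cS\ell .
$$
In both cases let $D=\prod_jD_j^{1/m_j'}$.

**Upper bound.** Fix $j$ and the first $j-1$ steps of the paths. Put
$$a=m_j/\theta_j,\qquad a'=m'_j/\theta_j,\qquad \rho=\theta_{j-1}/\theta_j.$$
For $y\in Y$ let $A_y$ and $B_y$ be the sums of the $\theta_j$-th powers of the points at the next node of the first and second cascade. They are independent copies of $\xi_{a'}$ and $\xi_a$. In case (a) put $B_y=1$.

A tilde will mean that the largest point is omitted. The variable $\tilde\xi_a=\sum_{l\ge2}\Gamma_l^{-1/a}$ has finite moments of all orders below $\min(1,2a)$. Indeed, this is true of each term, and a far enough tail of the series has finite mean. We claim
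$$
\Big\|\sum_yA_yB_y\Big\|_\rho\le CD_j^{1/a'}, \tag{A1}
$$
and that $D_j$ may be replaced by $D_j/\ell$ if the largest points of one cascade are omitted.

In case (a), (A1) is stability. For $a<b<\min(1,2a)$, subadditivity gives $\|\sum\tilde A_y\|_\rho\le CS^{1/b}$, which is the improved bound.

In case (b), $\sum A_yB_y$ has the law of $A(\sum B_y^{a'})^{1/a'}$, with an independent copy $A$. The terms $B_y^{a'}\le S$ have total mean at most $CD_j$. For the other terms, the sum of the moments of order $\rho/a'<1$ is at most $CS^{\rho/a'}$. This gives (A1). With $\tilde B$ in place of $B$ we get the bound $CS^{1/a'}$, because $\mathbb E\tilde B^{a'}\le C$. With $\tilde A$ we use the stability of $B$ and $\mathbb E\tilde A^a\le C$, and get $CS^{1/a}\le CS^{1/a'}$. This proves the claim.

For non-negative $\Phi_i$ independent of the non-negative coefficients $c_i$, Jensen's inequality and subadditivity give
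$$
\Big\|\sum_ic_i\Phi_i\Big\|_{\theta_{j-1}}\le\Big\|\sum_ic_i^{\theta_j}\Big\|_\rho^{1/\theta_j}\ \sup_i\|\Phi_i\|_{\theta_j}.
$$
The $\Phi_i$ need not be independent of each other. We apply this for $j=r,\dots,1$, with $\Phi_i$ the total weights of the continuations, and sum over the place of a rank different from $1$. The total weight $Z^-$ of the paths with such a rank thus satisfies $\|Z^-\|_{\theta_0}\le CD/\ell$. Hence
$$
\mathbb P\big(Z^->\ell^{-3/4}D\big)\le C\ell^{-\theta_0/4}. \tag{A2}
$$

**Lower bound.** Let $X_j$ be the largest weight of a continuation through the steps $j,\dots,r$ with all ranks $1$, and put $X_{r+1}=1$. Suppose that $\mathbb P(X_{j+1}\ge\varphi)\ge1/2$. Then
$$X_j\ge\varphi\max_yI_yw'_yw_y.$$
Here the $I_y$ are independent indicators of probability at least $1/2$, and $w'_y,w_y$ are the largest points of the two cascades. In case (a), $w_y=1$.

The variables $(w_y')^{-m_j'}$ are standard exponentials. So the $m'_j$-th power of the maximum has the law of $\sum_yI_yw_y^{m_j'}$ divided by an independent exponential. Truncate the terms of this sum at $S$. Chebyshev's inequality shows that the sum exceeds $cD_j$, except with probability $C\ell^{-2}$. Therefore
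$$
\mathbb P\big(X_j<\varphi\,(ctD_j)^{1/m_j'}\big)\le e^{-1/t}+C\ell^{-2}.
$$
Use $t=1$ for $j=r,\dots,2$, which preserves the hypothesis. Use $t=\ell^{-m_1'/2}$ for $j=1$. Then the total weight is at least $c\ell^{-1/2}D$, except with probability $C\ell^{-2}$. Together with (A2) this proves the lemma. ∎

## Appendix B: Proof of Proposition 2

At depth 0 take $g_e=1$, and let $\phi_{e,a}$ be the indicator of the binary code of $a$. After normalization the error is $O(e^{-\beta}+\varepsilon_0)$, which we make smaller than $\eta_0$.

Assume the statement at depth $j$ and put $\eta=\eta_j$. All constants below are absolute. On a bundle of 85 links define
$$
\psi_a=89^{-14}\sum_{\deg f\le28,\ f(0)=a}\ \bigotimes_{i=1}^{85}\phi_{e_i,f(i)} .
$$
These vectors are non-negative and orthonormal. Let $\Psi$ be the matrix with columns $\psi_a$. We normalize each gadget so that its ideal tensor is (6) with $\psi$ in place of $\phi$.

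**Step 1: fewer than 15 faults only change a constant.** Consider a bounded number of connected gadgets. Contract each outer bundle with some $\psi_a$, or sum over it if it ends at a free boundary. We claim that the result is
$$
c\,T^0+O(\eta^{15}),\qquad c=1+O(\eta), \tag{B1}
$$
where $T^0$ is the ideal tensor of the network that the gadgets represent.

Write each cell of depth $j$ as its ideal tensor plus an error, and expand. It suffices to show that a term with at most 14 errors is a multiple of $T^0$. Call a hub *faulty* if it contains an error. Let $I$ be the set of parties touched by the remaining errors, so that $|I|\le28$. An ideal crossing is just two separate wires. The parties outside $I$ obey all their equations. There are at least 57 of them, so their coordinates determine an element of $\mathcal C$ or $\mathcal Z$.

In each check, every row contains an ideal hub. The values of row $\alpha$ outside $I$ therefore extend to a unique $z_\alpha\in\mathcal V$. All ideal hubs of that row carry $z_\alpha$. It follows that every bundle $e$ agrees outside $I$ with a unique sharing $f_e$, and that $\sum_\alpha z_\alpha$ equals $f_e$ or $F((f_e))$, according to the check. In particular, the values $f_e(0)$ solve the represented network. On an outer bundle contracted with $\psi_a$, the sharing $f_e$ is the one that occurs in $\psi_a$.

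Each check also has a row without faulty hubs. We eliminate its vector by the sum condition. The vectors of the other rows then range freely over $\mathcal V$.

Contract the faulty hubs and everything belonging to $I$ into one tensor. Its arguments are coordinates of the free rows, and the $I$-coordinates of the eliminated rows and of the outer sharings. These depend on the $f_e$ only through the restrictions $f_e|_I$. So, after summing over the free rows, the weight of $(f_e)$ is a function of these restrictions.

For each given $f_e(0)$, every value of $f_e|_I$ occurs equally often, because $|I|\le28$. The sum over the sharings is therefore the same for all solutions $(f_e(0))$. This proves (B1).

**Step 2: an arm nearly has rank 89.** Read from the centre outwards, an arm is an operator
$$A=P_{15}\cdots P_1,\qquad P_i=\Psi_i\Psi_{i-1}^T+O(\eta).$$
Put $G=\Psi_{15}^TA\Psi_0$, which is the identity up to $O(\eta)$, and
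$$
B_i=P_i\cdots P_1\big(1-\Psi_0G^{-1}\Psi_{15}^TA\big).
$$
Let $\alpha_i=\|\Psi_i^TB_i\|$ and $\omega_i=\|(1-\Psi_i\Psi_i^T)B_i\|$. Then $\omega_1=O(\eta)$, and
$$
\alpha_{i+1}\ge\alpha_i-C\eta\|B_i\|,\qquad\omega_{i+1}\le C\eta\|B_i\| .
$$
If $\alpha_i>\omega_i$ for some $i$, this inequality persists up to $i=15$. That is impossible, since $\alpha_{15}=0$. Hence $\|B_i\|\le2\omega_i$ for all $i$, and $\|B_{15}\|=O(\eta^{15})$.

By (B1), $G$ is a scalar up to $O(\eta^{15})$. We conclude that
$$
A=c\,U\Psi_{15}^TA+O(\eta^{15}),\qquad U=A\Psi_0 .
$$
The columns $U_a$ of $U$ are non-negative and have bounded norm.

Insert this formula for each arm of a cell of depth $j+1$ that ends in a link, and apply (B1) to the whole cell. Its tensor is
$$
c\sum_{(a_e)}T^0\big((a_e)\big)\bigotimes_eU_{e,a_e}+O(\eta^{15}). \tag{B2}
$$
Apply (B1) also to the two arms that meet in a link, with matrices $U$ and $U'$. After rescaling $U$ by $1+O(\eta)$, we get
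$$
(U_a,U'_b)=\delta_{ab}+O(\eta^{15}). \tag{B3}
$$

**Step 3: matching the two sides.** Put $\bar U=\sum_aU_a$ and $\bar U'=\sum_aU'_a$. Let $\gamma$ be the function $(\bar U'/\bar U)^{1/2}$, truncated to the interval $[\eta^3,\eta^{-3}]$. Where both sums vanish, put $\gamma=1$.

Where truncation occurs, both $\gamma\bar U$ and $\bar U'/\gamma$ are at most $\eta^3(\bar U+\bar U')$. At the other points of the support,
$$
\gamma U_a=w\pi_a,\qquad U_a'/\gamma=w\pi_a',\qquad w=(\bar U\bar U')^{1/2},
$$
with probability vectors $\pi,\pi'$. Put $\vartheta=1-\sum_a\pi_a\pi'_a$. By (B3),
$$\sum w^2\vartheta\le\sum_{a\ne b}(U_a,U_b')=O(\eta^{15}).$$

At each of these points select the first $a$ that maximizes $\pi_a$. Then $1-\pi_a\le\vartheta$ and $1-\pi_a'\le89\,\vartheta$. Let $\tilde\phi_a$ equal $w$ where $a$ is selected, and $0$ elsewhere. These functions have disjoint supports, and
$$
\|\gamma U_a-\tilde\phi_a\|+\|U_a'/\gamma-\tilde\phi_a\|=O(\eta^3).
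$$
By (B3) their norms are $1+O(\eta^3)$. Normalizing them defines $\phi_{e,a}$. We let $g_e$ be $\gamma$ times the product of the functions $g$ of the 85 sub-links.

A cell has at most four links, so the new factors enlarge the error in (B2) by at most $\eta^{-12}$. The total error is $O(\eta^3)\le\eta^2=\eta_{j+1}$. For an adapter, the part before the arm is ideal up to $O(\eta)$, and the same computation gives an error $O(\eta)$.

The new link data were computed from the tensors of the sub-cells in the two arms. By induction these involve only the sub-cells themselves and those linked to them. All of these lie in the two adjacent cells or adapters, away from their other legs. This proves the statement about locality. ∎

## Appendix C: Proof of Lemma 3

Write $s=s_k$, and note that $r\le k$. Each of the $r$ tables in (10) has $e^{O(ks)}$ entries.

**The network.** Divide $[e^{-s^2},e^{s^2}]$ into $O(k^4s^2)$ intervals whose endpoints have ratio at most $1+k^{-4}$. To an interval with left endpoint $t$ assign the integer $\lceil k^4e^{s^2}t\rceil$. Approximate the probabilities of the intervals under $\xi_m$ by multiples of $2^{-s^2}$.

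This gives a step function $F_m$ from $s^2$-bit integers to integers in $[1,e^{3s^2}]$. By admissibility, a table of its values at independent uniform arguments can be coupled to a stable table as follows: with probability $1-O(k^{-4})$, all entries agree up to the common factor $k^4e^{s^2}$ and a relative error $O(k^{-4})$.

The *key* $\kappa$ consists of $r$ polynomials $p_j$ of degree less than $s^3$ over the field with $2^{s^2}$ elements. It has $B=rs^5$ bits. We regard the binary code of $(y^{\le j},x^{\le j})$ as an element of this field and put
$$
K^\kappa(y,x)=\prod_jF_{m_j}\big(p_j(y^{\le j},x^{\le j})\big).
$$
For a uniform key the $r$ tables are independent, and the entries of each are $s^3$-wise independent.

Let $D=\ln(k^4Be^{3rs^2})$ and $w=\lceil(k^4BD)^2\rceil$. The free inner variables of the network are the key bits and $r$ non-negative binary integers. The $j$-th integer is required to be smaller than the $j$-th factor of $K^\kappa(y,x)$. All other inner variables are computed from these and from $y,x$.

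The network also sends each key bit $\kappa_i$ to $w$ additional probes of depth $k$, and $1-\kappa_i$ to $w$ others. For given $y,x,\kappa$ it has exactly $K^\kappa(y,x)$ solutions. Apart from its long wires, its size is $s^{O(1)}$.

Arrange the sub-blocks in an $(L+1)\times(L+1)$ array. Corridors and a margin, of width $s^{O(1)}$ cells of depth $k$, hold the wires, the circuit, all the probes, and the adapters and buffers. We round the side up to a whole number $N_k$ of cells of depth $k+1$. Then
$$
(L+1)N_{k-1}\le LN_k\le(L+1)N_{k-1}+s^{O(1)} .
$$
Thus $N_k$ grows like $(1+1/L)^k$, with an upper constant that does not depend on $k_0$. The fraction of sites outside the cores of the sub-blocks is exponentially small in $k$. This proves (i).

**Replacing the cells by their rules.** We show by induction that $z>0$ and $\|Z\|\le2\sum_yz(y)$. For probes this follows from (8).

Remove from the core of the block the cores of its children and of its key probes. Apart from empty space, $O(N_k^2)$ cells and adapters remain. By Proposition 2, their contraction, suitably normalized, differs from the ideal one by at most
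$$C^{N_k^2}\eta_k\le\exp\big(C'(1+1/L)^{2k}-2^k\big).$$

Let $0\le O\le1$ be a function of the spins in the cores of the children. Inserting $O$ gives a tensor on their ports which is bounded entrywise by the product of their vectors $Z$. Hence, up to a constant factor,
$$
z(y)\mu^y(O)=\sum_\kappa\omega(\kappa)\sum_xK^\kappa(y,x)\zeta(x)\mu^x(O)+\text{error}. \tag{C1}
$$
Here $\omega(\kappa)$ is the product of the weights of the key probes. The error is at most $C^{N_k^2}\eta_k\prod\|Z\|$, where the product runs over the children and the key probes.

For $O=1$ and every $y$, the main term is at least $C^{-N_k^2}\prod\|Z\|$. This follows from $K^\kappa\ge1$, from (8) and from the induction hypothesis. If $k_0$ is large, the error in (C1) is therefore at most $k^{-4}z(y)$.

The same bound holds for the component of the block's vector $Z$ orthogonal to all the $\bigotimes_e\phi_{e,y_e}$. This closes the induction.

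At a free boundary, the tensor of each buffer is $\sum_a\phi_{e,a}+O(\eta_{k+1})$. Contracting these tensors with the core gives (ii).

**The field selects a key.** For a probe put $X=\ln(z(1)/z(0))$. By (8), $|X|\le1$. The link data of the port do not depend on the field $h_*$ at $\sigma_*$. So
$$
\frac{\partial X}{\partial h_*}=\beta\big(\mu^1(\sigma_*)-\mu^0(\sigma_*)\big)\ge\beta ,
$$
and $\operatorname{Var}X\ge\beta^2\operatorname{Var}h_*>0$ at every depth.

The weight $\omega$ is a product over the key bits. For each bit, the logarithm of the ratio of its two weights is $\sum_{l\le w}(X_l-X_l')$, with independent copies of $X$. This sum is symmetric. The maximizing key $\kappa^*$, with ties broken by fair coins, is therefore uniform. It is also independent of the children.

By the Berry–Esseen theorem, all $B$ sums exceed $D$ in modulus, except with probability $O(BD/\sqrt w)=O(k^{-4})$. In that case the other keys together change the main term of (C1) by a relative amount at most
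$$e^{3rs^2}\big((1+e^{-D})^B-1\big)=O(k^{-4}).$$
We may thus work with the single matrix $K^{\kappa^*}$.

**Limited independence suffices.** We use an argument of Even et al. [22]. Let $V_i\in[0,1]$ be $t$-wise independent. Then
$$
\Big|\mathbb E\prod_i(1-V_i)-\prod_i(1-\mathbb EV_i)\Big|\le4e^{-t/6}. \tag{C2}
$$
To see this, suppose first that $\sum\mathbb EV_i\le t/6$. The Bonferroni inequalities enclose both terms in an interval of length at most $(t/6)^t/t!\le2^{-t}$. Otherwise apply this to a subfamily with total mean in $(t/6-1,t/6]$. It shows that both terms are at most $e^{1-t/6}+2^{-t}$.

Now condition on the children and on all tables but one. A sample can be drawn in two stages. First choose an entry $i$ of this table with probability $a_iK_i/\Sigma$, where $\Sigma=\sum_ia_iK_i$ and the coefficients $a_i\ge0$ add up to $1$. Then draw everything else from a kernel which does not involve the table.

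The entries $i_1,\dots,i_n$ are chosen with averaged probability $a_{i_1}\cdots a_{i_n}\,\mathbb E[K_{i_1}\cdots K_{i_n}\Sigma^{-n}]$, and
$$
\Sigma^{-n}=\int_0^\infty\frac{t^{n-1}e^{-t}}{(n-1)!}\prod_ie^{-ta_i(K_i-1)}\,dt .
$$
Given $K_{i_1},\dots,K_{i_n}$, the other entries are $(s^3-n)$-wise independent. By (C2), making the table fully independent changes the law of the $n$ samples by at most
$$4e^{3ns^2}e^{-(s^3-n)/6}=O(k^{-4}).$$

We do this for each of the $r\le k$ tables, and then use the coupling with stable variables. The total error is $O(k^{-3})$, uniformly in $\lambda$. This proves (iii). ∎
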